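\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem,hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sd}{\mathbb{S}_{d}}
\newcommand{\Sp}{\mathbb{S}_{d}^{+}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\D}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
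\newcommand{\tp}{^{\intercal}}
\newcommand{\df}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title[Identification of stochastic covariance models]{Identification of regular MCARMA based stochastic covariance models from low-frequency returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we ask how much of a multivariate stochastic volatility model can be learned from returns at one fixed frequency. The latent spot covariance is a positive semi-definite L\'evy driven MCARMA process whose moving-average polynomial has an invertible constant coefficient. The model is either causal, with arbitrary linear leverage, or non-causal, without leverage and with an invertible leading moving-average coefficient. We prove that within this class, and for every step size, the law of the return sequence determines the joint law of price and spot covariance in continuous time. The orders and the L\'evy measure are unknown, only a logarithmic moment is required, and there is no Nyquist or minimum phase condition. For integrable noise we obtain a strongly consistent estimator. Examples show that identification can fail if the constant coefficient is singular, if the kernel is replaced by one of short support, or if the spot covariance itself is sampled in place of the returns.
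\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Multivariate stochastic volatility models in the tradition of Barndorff-Nielsen and Shephard (BNS)~\cite{BNS01} describe a vector of $d$ logarithmic prices by
\begin{align}\label{eq:model}
\D Y_{t}=(\alpha+X_{t}\beta)\D t+X_{t}^{1/2}\D W_{t}+\rho(\D L_{t}),\qquad X_{t}=\int_{\R}g(t-s)\D L_{s}.
\end{align}
Here $W$ is a Brownian motion, $L$ is an independent L\'evy process with positive semi-definite increments, $g$ is an operator valued kernel and the linear map $\rho$ models leverage. An exponential kernel gives the multivariate BNS model, see~\cite{BNS07,PS09,MKPS12}. Benth and Karbach~\cite{BK23} developed the theory of multivariate continuous-time autoregressive moving-average (MCARMA) processes on cones. Extending the univariate approach of~\cite{BL13}, they proposed positive semi-definite MCARMA processes, causal or not, for the spot covariance $X$, and showed that this enriches the auto-covariances of squared returns.

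The process $X$ is latent. What is observed are the returns $Y^{\Delta}_{n}=Y_{n\Delta}-Y_{(n-1)\Delta}$ for some step size $\Delta>0$, say one day. Any inference on these models therefore rests on the question whether the returns determine the model. There are three reasons to doubt it.

The first is that second order methods cannot do so. Sampling confounds frequencies which differ by multiples of $2\pi/\Delta$. This is the aliasing problem of~\cite{Phi73,HS83}, and for (M)CARMA processes it is handled by restricting the autoregressive roots~\cite[Section 3.4]{SS12} or by sampling at random times~\cite{BFS26}. Second moments also do not see the phase of the transfer function. For this reason it is suggested in~\cite{BK23} that a non-causal covariance process might be substituted by a causal one. In discrete time non-Gaussianity recovers the phase~\cite{LR82}, and for a directly observed scalar moving average with known kernel the L\'evy measure is estimated in~\cite{BPW19}. For matrix valued processes, however, jumps alone do not prevent aliasing, see Example~\ref{ex:spot}.

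The second reason is specific to $d\geq 2$. The law of a centered normal vector with random covariance matrix involves the Laplace transform of that matrix only at arguments $uu\tp$ of rank one, and these values do not determine the law of the matrix. One can therefore not simply pass from returns to integrated covariances, see Example~\ref{ex:memory}. The third reason is leverage. It randomizes mean and variance together, and such normal mixtures are not identifiable even on the real line~\cite{Tei60}.

\medskip

We show that the returns determine the model nevertheless. Call a model \emph{regular} if the constant coefficient of its moving-average polynomial is invertible and, in the non-causal case, the leading coefficient is invertible as well and $\rho=0$. This covers the multivariate BNS model with leverage, all causal MCAR based models, and the well-balanced Ornstein-Uhlenbeck (OU) models of~\cite{BK23}. Our main result, Theorem~\ref{thm:main}, says that \emph{two regular models whose return sequences have the same law for one $\Delta>0$ have the same law of $(Y,X)$ in continuous time}. After a normalization they also have the same L\'evy noise, and if its jumps span the symmetric matrices, the same transfer function, drift, risk premium and leverage. The two models may have different orders, and there is no exceptional set of step sizes. To our knowledge this is new already for the multivariate BNS model, for which the inference in~\cite{PS09} is based on the second order structure. It follows that no regular causal model reproduces the returns of a well-balanced OU model with jumps (Corollary~\ref{cor:causal}). It also follows that regular models with integrable noise can be estimated consistently without a bound on the order (Theorem~\ref{thm:estimation}).

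The proof works with the L\'evy measure of the whole return sequence, in the sense of~\cite{Ros18}, which describes the effect of a single jump. This effect lasts forever and obeys a linear recursion. Rank one measurements in changing directions therefore reveal it in every period except the one containing the jump. Given this information, the missing matrix lies on a curve. Positivity allows us to isolate jumps close to a sampling time, and for these the curve is monotone in a basis of rank one directions. The joint law is then recovered from its marginals by Fr\'echet's formula for comonotone vectors~\cite{Fre51}, and analytic continuation does the rest. Leverage is handled by a heat equation argument for normal mixtures along two curves. Continuous normal mixtures were studied in~\cite{BrK85}; we need a local and quantitative statement, which we prove directly.

\subsection{Layout of the article}
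In Section~\ref{sec:models} we define regular models and describe the contribution of a single jump. Section~\ref{sec:identification} contains the identification theorem and examples showing its limits. In Section~\ref{sec:estimation} we construct the estimator. The lemma on normal mixtures is proved in Appendix~\ref{sec:appendix}.

\subsection{Notation}
We write $\Sd$ for the real symmetric $d\times d$ matrices, $\Sp$ for the positive semi-definite ones and $\mathbb{I}_{d}$ for the identity matrix. For $x\in\Sd$ and $v\in\R^{d}$ we put $x[v]\df v\tp xv$. Operator coefficients acting on $\Sd$ are written in bold face, $\op{I}$ is the identity operator, and $|\cdot|$ is a Euclidean norm. The normal law with mean $m$ and possibly singular covariance $\xi$ is $\cN(m,\xi)$. Supports of measures on $\Sd\setminus\{0\}$ are taken in that set. An \emph{exponential polynomial} is a finite sum of terms $ct^{j}\E^{\lambda t}$ with $\lambda$ complex. The letters $c,C$ denote positive constants which may change from line to line.

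\section{MCARMA based stochastic covariance models}\label{sec:models}

Throughout this section we fix $d\in\N$, integers $0\leq q<p$ and operator polynomials
\begin{align*}
\op{P}(\lambda)=\op{I}\lambda^{p}-\op{A}_{1}\lambda^{p-1}-\ldots-\op{A}_{p},\qquad \op{Q}(\lambda)=\op{C}_{0}+\op{C}_{1}\lambda+\ldots+\op{C}_{q}\lambda^{q}
\end{align*}
on $\Sd$ such that $\det\op{P}$ has no zero on the imaginary axis. The \emph{transfer function} is $H\df\op{Q}\op{P}^{-1}$. For $t\in\R$ let $g_{+}(t)$ be the sum of the residues of $\E^{\lambda t}H(\lambda)$ in the left half-plane, and $-g_{-}(t)$ the sum of those in the right half-plane. Both are exponential polynomials, and $g_{\pm}(t)$ decays exponentially as $t\to\pm\infty$. The \emph{kernel} $g$ equals $g_{+}$ on $[0,\infty)$ and $g_{-}$ on $(-\infty,0)$, see~\cite{MS07,BK23}. We have $\int_{\R}g(t)\D t=H(0)$, and expanding $H$ at infinity gives
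\begin{align}\label{eq:h}
h(t)\df g_{+}(t)-g_{-}(t)=\frac{t^{p-q-1}}{(p-q-1)!}\op{C}_{q}+O(|t|^{p-q}),\quad t\to0.
\end{align}

\begin{definition}\label{def:model}
Let $L$ be a two-sided $\Sp$-increasing L\'evy process with drift $\gamma$, L\'evy measure $\nu$ and $\EX[\log^{+}|L_{1}|]<\infty$. Assume that
\begin{align}\label{eq:positivity}
H(0)\gamma\in\Sp\quad\text{and}\quad g(t)x\in\Sp\quad\text{for all }t\in\R,\ x\in\supp\nu.
\end{align}
Let $\alpha,\beta\in\R^{d}$, let $\rho\colon\Sd\to\R^{d}$ be linear and let $W$ be a standard Brownian motion in $\R^{d}$ independent of $L$. We call $(Y,X)$ given by~\eqref{eq:model} with $Y_{0}=0$ an \emph{MCARMA based stochastic covariance model}, or simply a \emph{model}. It is \emph{causal} if all zeros of $\det\op{P}$ have negative real part. It is \emph{regular} if
\begin{enumerate}
\item $\op{C}_{0}$ is invertible, and
\item the model is causal, or $\op{C}_{q}$ is invertible and $\rho=0$.
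\end{enumerate}
It is \emph{normalized} if $H(0)=\op{I}$.
\end{definition}

\begin{remark}\label{rem:normalization}
\begin{enumerate}
\item Condition~\eqref{eq:positivity} holds whenever $g(t)$ preserves $\Sp$ for all $t$, which is the situation studied in~\cite{BK23}. The Brownian integral in~\eqref{eq:model} is defined conditionally on $L$.
\item In a regular model $H(0)=-\op{C}_{0}\op{A}_{p}^{-1}$ is invertible. Replacing $(L,\op{P},\op{Q},\rho)$ by $(H(0)L,H(0)\op{P}H(0)^{-1},\op{Q}H(0)^{-1},\rho H(0)^{-1})$ gives a normalized regular model with the same $(Y,X)$.
\item The process $(Y_{\Delta t},\Delta X_{\Delta t})$ is a model with kernel $\Delta g(\Delta t)$ and noise $L_{\Delta t}$. It is regular or normalized if $(Y,X)$ is. In all proofs and examples we therefore take $\Delta=1$.
\end{enumerate}
\end{remark}

\subsection{The contribution of a single jump}\label{sec:jump}
Let the model be normalized. A jump of $L$ of size $x$ at time $k-\sigma$, where $k\in\Z$ and $0<\sigma<1$, contributes
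\begin{align}\label{eq:xi}
\xi_{n}\df\int_{n-k-1+\sigma}^{n-k+\sigma}g(t)x\D t\in\Sp
\end{align}
to the integrated covariance $\int_{n-1}^{n}X_{t}\D t$. Note that $\sum_{n}\xi_{n}=x$. For $t\in\R$ we put
\begin{gather*}
G_{+}(t)\df\int_{t}^{\infty}g_{+}(u)\D u,\qquad G_{-}(t)\df\int_{-\infty}^{t}g_{-}(u)\D u,\\
F(t)\df G_{+}(t)+G_{-}(t)=\op{I}-\int_{0}^{t}h(u)\D u,
\end{gather*}
and for $\sigma\in\R$ we define the \emph{tail map}
\begin{align*}
T(\sigma)x\df\big(G_{+}(\sigma+n)x,\,G_{-}(\sigma+n)x\big)_{n\in\Z}.
\end{align*}
For a pair of sequences $z=(z^{+}_{n},z^{-}_{n})_{n\in\Z}$ we set $D^{+}_{n}z\df z^{+}_{n-2}-z^{+}_{n-1}$ and $D^{-}_{n}z\df z^{-}_{n-1}-z^{-}_{n-2}$. If $z=T(\sigma+1-k)x$, then
\begin{gather}
\xi_{n}=D_{n}^{+}z\quad\text{for }n>k,\qquad \xi_{n}=D_{n}^{-}z\quad\text{for }n<k,\label{eq:tails}\\
\xi_{k}-D_{k}^{+}z=-\int_{\sigma-1}^{0}h(t)x\D t,\qquad \xi_{k}-D_{k}^{-}z=\int_{0}^{\sigma}h(t)x\D t.\label{eq:break}
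\end{gather}
We also use the linear maps
\begin{align*}
\xi(x,z)\df x-z_{0}^{+}-z_{-1}^{-},\qquad \omega(z)\df\tr(z_{0}^{+}+z_{-1}^{-}),\qquad e(z)\df z_{0}^{+}+z_{0}^{-}.
\end{align*}
For $k=1$ and $z=T(\sigma)x$ we have $\xi(x,z)=\xi_{1}$, $\omega(z)=\sum_{n\neq1}\tr\xi_{n}$ and $e(z)=F(\sigma)x$.

\begin{lemma}\label{lem:basic}
Let $\Sigma$ be the closure of $\{cx\colon c>0,\ x\in\supp\nu\}$. Then the following holds:
\begin{enumerate}
\item For $x\in\Sigma$ and $v\in\R^{d}$, each of the functions $(g_{\pm}(\cdot)x)[v]$ and $\tr g_{\pm}(\cdot)x$ either vanishes identically or has a positive integral over every open subinterval of its half-line.
\item For every $x\in\Sd\setminus\{0\}$ we have $h(\cdot)x\not\equiv0$. In particular, the order $o(x)\geq0$ to which $h(t)x$ vanishes at $t=0$ is finite.
\item For $x\in\Sigma\setminus\{0\}$ and $0<\sigma<1$ we have $\xi(x,T(\sigma)x)\neq0$. Moreover, $c|x|\leq\omega(T(\sigma)x)\leq C|x|$ for all $x\in\Sigma$ and $0\leq\sigma\leq1$.
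\end{enumerate}
\end{lemma}
\begin{proof}
The functions in i) are analytic, and non-negative on their half-lines. If $h(\cdot)x\equiv0$, then $g_{+}(\cdot)x=g_{-}(\cdot)x$ is an exponential polynomial which decays at both ends. It is therefore zero, and $x=\int g(t)x\D t=0$. For iii), note that $g_{+}(\cdot)x$ and $g_{-}(\cdot)x$ cannot both vanish, and use i) and the compactness of $\Sigma\cap\{|x|=1\}$.
\end{proof}

\section{Identification from returns}\label{sec:identification}

In this section we compare two normalized regular models, whose ingredients carry an index $i\in\{1,2\}$. The main result is Theorem~\ref{thm:main} below. In Section~\ref{sec:levy} we extract from the returns the tails of a jump and the return in its own period. In Sections~\ref{sec:local} and~\ref{sec:main} we show that this information suffices.

Let $\cZ$ be the linear span of all $T_{i}(\sigma)x$. It is finite-dimensional. For $z\in\cZ$ the sequences $z^{\pm}$ are exponential polynomials in $n$, and $z_{n}^{\pm}\to0$ as $n\to\pm\infty$. We call a measure $\pi_{i}$ \emph{admissible} for model $i$ if it is concentrated on $\supp\nu_{i}$ and finite on compact subsets of $\Sd\setminus\{0\}$. We then define a measure on $\cZ\times\R^{d}$ by
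\begin{align*}
\cR_{i}\pi_{i}\df\int\!\!\int_{0}^{1}\delta_{T_{i}(\sigma)x}\otimes\cN\big(\rho_{i}(x),\xi(x,T_{i}(\sigma)x)\big)\D\sigma\,\pi_{i}(\D x).
\end{align*}
By Lemma~\ref{lem:basic} iii) it is concentrated on $\{\omega>0\}$ and finite on $\{a<\omega<1/a\}$ for every $a>0$. We will distinguish two cases:
\begin{itemize}
\item[(C)] $g_{i,-}(\cdot)x\equiv0$ for $i=1,2$ and all $x\in\supp\pi_{i}$.
\item[(N)] $\rho_{1}=\rho_{2}=0$, and each of $o_{1},o_{2}$ is constant on $\Sd\setminus\{0\}$.
\end{itemize}

\subsection{The L\'evy measure of the return sequence}\label{sec:levy}

\begin{proposition}\label{prop:reduction}
Assume that the two return sequences have the same law. Then $\gamma_{1}=\gamma_{2}$, and $x\beta_{1}=x\beta_{2}$ for all $x\in\supp\nu_{1}\cup\supp\nu_{2}$. Moreover, with $\beta\df\beta_{1}$, the admissible measures
\begin{align}\label{eq:tilt}
\pi_{i}(\D x)\df\exp\big(-\beta\tp\rho_{i}(x)-\tfrac12x[\beta]\big)\nu_{i}(\D x)
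\end{align}
satisfy $\cR_{1}\pi_{1}=\cR_{2}\pi_{2}$, and \textup{(C)} or \textup{(N)} holds.
\end{proposition}
\begin{proof}
\emph{Step 1: The L\'evy measure.} By stationarity we may index the returns by $\Z$. For either model let $\Lambda$ be the product of counting measure, Lebesgue measure and $\nu$ on the triples $(k,\sigma,x)$. With $\xi_{n}$ from~\eqref{eq:xi} and independent standard normal vectors $\epsilon_{n}$ we put
\begin{align*}
y_{n}\df\xi_{n}\beta+\xi_{n}^{1/2}\epsilon_{n}+1_{\{n=k\}}\rho(x),\quad n\in\Z,
\end{align*}
and we denote by $N$ the product of $\Lambda$ and the law of $(\epsilon_{n})_{n\in\Z}$. Given $L$, the returns are independent and normal. With $b\df\alpha+\gamma\beta+\rho(\gamma)$, the exponential formula for Poisson measures gives, for finitely supported $(u_{n})$,
\begin{align}\label{eq:LK}
\log\EX\big[\E^{\I\sum_{n}u_{n}\tp Y_{n}^{\Delta}}\big]=\sum_{n}\big(\I u_{n}\tp b-\tfrac12\gamma[u_{n}]\big)+\int\big(\EX_{\epsilon}\big[\E^{\I\sum_{n}u_{n}\tp y_{n}}\big]-1\big)\D\Lambda.
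\end{align}
Both $\EX_{\epsilon}[1\wedge|y_{n}|^{2}]$ and $|\EX_{\epsilon}[\sin y_{n}]|$, with the sine taken componentwise, are at most $C\big(1\wedge\E^{-c|n-k|}|x|\big)$. This bound is $\Lambda$-integrable, because $L$ has finite variation and a logarithmic moment. Hence~\eqref{eq:LK} is a L\'evy--Khintchine formula with Gaussian part $\gamma$, whose L\'evy measure is the distribution of $y$ under $N$. By its uniqueness~\cite[Theorem 8.1]{Sat99} we get $\gamma_{1}=\gamma_{2}$. Moreover, for every $\varepsilon>0$ the distributions of $y$ under $N_{1}$ and $N_{2}$, restricted to $\{|y_{1}|>\varepsilon\}$, are finite and have the same finite-dimensional marginals. So they agree on $\{y_{1}\neq0\}$.

\emph{Step 2: The two cases.} Note that $y_{n}\neq0$ almost surely whenever $\xi_{n}\neq0$. Suppose that one model is causal, so that in this model $y_{n}=0$ for all sufficiently negative $n$. In the other model, $k=1$ and $g_{-}(\cdot)x\not\equiv0$ would give $y_{n}\neq0$ for all $n\leq1$, by Lemma~\ref{lem:basic}. Hence such $x$ form a null set and (C) holds. If neither model is causal, (N) holds by regularity and~\eqref{eq:h}.

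In case (C) let $A\df\{k=1\}$. Up to a null set this is the event that $y_{1}\neq0$ and $y_{n}=0$ for all $n\leq0$. In case (N) let $A$ be the whole space. In both cases the distribution of $y$ on $A\cap\{y_{1}\neq0\}$ does not depend on $i$, and on $A$ the variables $y_{n}$, $n\neq1$, contain no leverage term.

\emph{Step 3: The risk premium.} Fix $n\neq1$ and let $m$ be the common distribution of $y_{n}$ on $A\cap\{|y_{1}|>\varepsilon\}$. The reflection of $\cN(\xi\beta_{i},\xi)$ at the origin has density $\exp(-2\beta_{i}\tp y)$ with respect to $\cN(\xi\beta_{i},\xi)$. The same is then true of $m$, for both values of $i$. Hence $(\beta_{1}-\beta_{2})\tp y=0$ for $m$-almost all $y$. Letting $\varepsilon\downarrow0$ we find $\xi_{n}[\beta_{1}-\beta_{2}]=0$ almost everywhere on $\{k=1\}$, for all $n\neq1$. By Lemma~\ref{lem:basic} i), the vector $\beta_{1}-\beta_{2}$ lies in the kernel of $g_{i}(t)x$ for all $t$ and all $x\in\supp\nu_{i}$, and thus in the kernel of $x$. We may therefore use $\beta=\beta_{1}$ in the definition of $y$ for both models.

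On $A$ we have, for $n\neq1$ and $w\in\R^{d}$,
\begin{align*}
\EX_{\epsilon}\big[\E^{(-\beta+\I w)\tp y_{n}}\big]=\exp\big(-\tfrac12\xi_{n}[\beta]-\tfrac12\xi_{n}[w]\big).
\end{align*}
Fix vectors $v_{n}$ and take $w=\sqrt{2r_{n}}\,v_{n}$ with $r_{n}\geq0$ finitely supported. Multiply these identities over a finite set of indices, integrate over $A$ against a bounded function of $y_{1}$ with compact support in $\R^{d}\setminus\{0\}$, and let the index set increase to $\Z\setminus\{1\}$. By the uniqueness of Laplace transforms, the distribution of
\begin{align}\label{eq:probes}
\big(y_{1},(\xi_{n}[v_{n}])_{n\neq1}\big)\quad\text{under}\quad 1_{A\cap\{y_{1}\neq0\}}\exp\Big(-\beta\tp y_{1}-\tfrac12\sum_{n\neq1}\xi_{n}[\beta]\Big)N_{i}
\end{align}
does not depend on $i$.

\emph{Step 4: Recovering the tails.} We claim that almost every realization of a sequence $(v_{n})$ of independent standard normal vectors has the following properties.
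\begin{itemize}
\item[(a)] If $z\in\cZ$ and $(D_{n}^{+}z)[v_{n}]=(D_{-n}^{-}z)[v_{-n}]=0$ for all large $n$, then $z=0$.
\item[(b)] For $i=1,2$ and $\Lambda_{i}$-almost all $(k,\sigma,x)$, the quadratic forms of both matrices in~\eqref{eq:break} are non-zero at $v_{k}$.
\end{itemize}
For (a), fix $n_{0}\in\N$. An exponential polynomial sequence which vanishes eventually is zero. So if $z\neq0$, then $D_{n}^{+}z\neq0$ or $D_{-n}^{-}z\neq0$ for infinitely many $n>n_{0}$. We can therefore choose distinct indices beyond $\pm n_{0}$, and vectors at these indices, one at a time so that each new functional lowers the dimension of the common kernel in $\cZ$. The determinant of the resulting $\dim\cZ$ functionals is a non-zero polynomial in the vectors, and so it is almost surely non-zero. For (b), the matrices in~\eqref{eq:break} vanish for only finitely many $\sigma$ by Lemma~\ref{lem:basic} ii), and we apply Fubini's theorem.

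Fix such a sequence and put $\Pi z\df\big(((D_{n}^{+}z)[v_{n}])_{n\geq2},((D_{n}^{-}z)[v_{n}])_{n\leq0}\big)$. By (a), $\Pi$ is injective on $\cZ$. Let $z=T_{i}(\sigma+1-k)x$. If $k=1$, then $(\xi_{n}[v_{n}])_{n\neq1}=\Pi z$ by~\eqref{eq:tails}. If $k\neq1$ and $(\xi_{n}[v_{n}])_{n\neq1}=\Pi z'$, then $z'=z$ by (a), and the coordinate $n=k$ contradicts (b) outside a null set. Restricting~\eqref{eq:probes} to the range of $\Pi$ therefore gives the distribution of $(z,y_{1})$ on $\{k=1\}$. Finally,
\begin{align*}
\E^{-\beta\tp y}\,\cN\big(\xi_{1}\beta+\rho_{i}(x),\xi_{1}\big)(\D y)=\E^{-\beta\tp\rho_{i}(x)-\xi_{1}[\beta]/2}\,\cN\big(\rho_{i}(x),\xi_{1}\big)(\D y).
\end{align*}
Since $\sum_{n}\xi_{n}=x$, this distribution is $\cR_{i}\pi_{i}$.
\end{proof}

\subsection{Jumps close to a sampling time}\label{sec:local}
The tails $z$ do not in general determine the jump $x$. For an OU process, for instance, an early large jump and a late small one can leave the same tails. The next lemma exhibits a region in which the jumps compatible with given tails are totally ordered. It is essential that a single rank one functional suffices to tell that a jump lies in this region.

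\begin{lemma}\label{lem:local}
Let $\pi_{1},\pi_{2}$ be admissible and not both zero. Assume \textup{(C)}, or assume \textup{(N)} and that $g_{i,+}(\cdot)x\not\equiv0$ for some $i$ and some $x\in\supp\pi_{i}$. Then there are vectors $v_{1},\ldots,v_{J}$ such that the $v_{j}v_{j}\tp$ form a basis of $\Sd$, an open set $Z\subset\cZ$ and constants $s_{0},\delta,K>0$ with the properties below. Put
\begin{align*}
s_{j}(x,z)\df(x-e(z))[v_{j}],
\end{align*}
and call $(x,\sigma)\in\supp\pi_{i}\times(0,1)$ \emph{$i$-local} if $z=T_{i}(\sigma)x$ lies in $Z$ and $s_{j}(x,z)<s_{0}$ for at least one $j$.
\begin{enumerate}
\item On $Z$ the function $\omega$ lies between two positive constants and $e(z)[v_{j}]>0$ for all $j$. Moreover, $T_{i}(0)x\in Z$ for some $i$ and some $x\in\supp\pi_{i}$.
\item If $(x,\sigma)$ is $i$-local, then $\sigma<\delta$, and $F_{i}(a)x\neq x$ for $0<|a|<\delta$.
\item If $(x,\sigma)$ and $(x',\sigma')$ are $i$-local, $T_{i}(\sigma)x=T_{i}(\sigma')x'$ and $x\neq x'$, then the numbers $(x'-x)[v_{j}]$, $j=1,\ldots,J$, have a common sign and modulus at least $|x'-x|/K$.
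\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma_{i}$ be the closure of $\{cx\colon c>0,\ x\in\supp\pi_{i}\}$ and put $r(z)\df\tr(z_{-1}^{-})/\omega(z)$. Let $x\in\Sigma_{i}\setminus\{0\}$. By Lemma~\ref{lem:basic}, the function $\sigma\mapsto r(T_{i}(\sigma)x)$ on $[0,1]$ is identically $0$ if $g_{i,-}(\cdot)x\equiv0$ and identically $1$ if $g_{i,+}(\cdot)x\equiv0$. Otherwise it is strictly increasing with values in $(0,1)$.

We choose $i_{0}$ and $x_{0}\in\Sigma_{i_{0}}\setminus\{0\}$ by minimizing over all $i$ and $x\in\Sigma_{i}\setminus\{0\}$. In case (C) we minimize $o_{1}(x)+o_{2}(x)$, and in case (N) we minimize $r(T_{i}(0)x)$. Put $z_{0}\df T_{i_{0}}(0)x_{0}$. Then $e(z_{0})=x_{0}$, and $r(z_{0})<1$ by assumption. In both cases $o_{1}$ and $o_{2}$ are constant on $\Sigma_{1}\cup\Sigma_{2}$ near $x_{0}$. In case (C) this holds because they are upper semi-continuous and their sum is minimal. Denote these constants by $n_{i}$ and put $B_{i}\df h_{i}^{(n_{i})}(0)x_{0}/n_{i}!\neq0$. Choose an open ball of vectors $v$ on which none of $x_{0}[v]$, $B_{1}[v]$, $B_{2}[v]$ vanishes, and choose $v_{1},\ldots,v_{J}$ in this ball such that the $v_{j}v_{j}\tp$ form a basis.

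For small $\delta$, for $x\in\Sigma_{i}$ with $|x-x_{0}|<\delta$ and for $|t|<\delta$ we have
\begin{align}\label{eq:taylor}
h_{i}(t)x=t^{n_{i}}\big(B_{i}+O(\delta)\big),\qquad F_{i}(t)=\op{I}+O(\delta).
\end{align}
This gives $F_{i}(a)x\neq x$ for $0<|a|<\delta$. Let $x'$ be a second such point, and suppose that $T_{i}(\sigma)x=T_{i}(\sigma')x'$ with $0<\sigma\leq\sigma'<\delta$. Applying $e$ we get $F_{i}(\sigma)x=F_{i}(\sigma')x'$. By~\eqref{eq:taylor},
\begin{align*}
x'-x=F_{i}(\sigma)^{-1}\int_{\sigma}^{\sigma'}h_{i}(t)x'\D t=\lambda\big(B_{i}+O(\delta)\big)\quad\text{with }\lambda\geq0.
\end{align*}
For $\delta$ small enough the conclusion of iii) follows for these points. We fix such a $\delta$.

We claim that there is an $\eta>0$ such that for all $i,j$, all $x\in\Sigma_{i}$ and all $\sigma\in[0,1]$,
\begin{align}\label{eq:localization}
|T_{i}(\sigma)x-z_{0}|<\eta\ \text{ and }\ s_{j}(x,T_{i}(\sigma)x)<\eta\quad\Longrightarrow\quad\sigma<\delta\ \text{ and }\ |x-x_{0}|<\delta.
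\end{align}
By Lemma~\ref{lem:basic} iii) the points $x$ in question are bounded. By compactness it suffices to show that $T_{i}(\sigma)x=z_{0}$ and $s_{j}(x,z_{0})\leq0$ force $\sigma=0$, since then $x=e(z_{0})=x_{0}$.

If $r(z_{0})>0$, we are in case (N). The function $r(T_{i}(\cdot)x)$ is then strictly increasing, and its value at zero is at least $r(z_{0})$. Hence $\sigma=0$. If $r(z_{0})=0$, then $g_{i,-}(\cdot)x\equiv0$, so that
\begin{align*}
\int_{\sigma}^{\infty}(g_{i}(t)x)[v_{j}]\D t=x_{0}[v_{j}]>0,\qquad\int_{0}^{\sigma}(g_{i}(t)x)[v_{j}]\D t=s_{j}(x,z_{0})\leq0.
\end{align*}
Now Lemma~\ref{lem:basic} i) gives $\sigma=0$, which proves the claim.

We decrease $\eta$ so that $\omega(z)$ and all $e(z)[v_{j}]$ are positive for $|z-z_{0}|\leq\eta$. As $x_{0}\in\Sigma_{i_{0}}$, there are $x\in\supp\pi_{i_{0}}$ and $c>0$ with $|T_{i_{0}}(0)x-cz_{0}|<c\eta$. Put $Z\df\{z\colon|z-cz_{0}|<c\eta\}$ and $s_{0}\df c\eta$. Then i) holds. If $(x,\sigma)$ is $i$-local, then~\eqref{eq:localization} applies to $(x/c,\sigma)$, and ii) and iii) follow by homogeneity.
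\end{proof}

\subsection{The identification theorem}\label{sec:main}
Let $U$ be the subspace of all $x\in\Sd$ with $g_{1}(\cdot)x=g_{2}(\cdot)x$ and $\rho_{1}(x)=\rho_{2}(x)$.

\begin{proposition}\label{prop:injective}
Let $\pi_{1},\pi_{2}$ be admissible and assume \textup{(C)} or \textup{(N)}. If $\cR_{1}\pi_{1}=\cR_{2}\pi_{2}$, then $\pi_{1}=\pi_{2}$, and this measure is concentrated on $U$.
\end{proposition}
\begin{proof}
The maps $\cR_{1}$ and $\cR_{2}$ agree on measures carried by $U$. We subtract $1_{U}(\pi_{1}\wedge\pi_{2})$ from both measures, and may then assume that $\pi_{1}$ and $\pi_{2}$ are mutually singular on $U$. We have to show that both vanish. Suppose that they do not.

If $g_{i,+}(\cdot)x\equiv0$ for both $i$ and all $x\in\supp\pi_{i}$, we reverse time. This replaces $g_{i}(t)$ by $g_{i}(-t)$, $\sigma$ by $1-\sigma$ and $z_{n}^{\pm}$ by $z_{-1-n}^{\mp}$. It preserves $\xi(x,z)$, the space $U$ and the identity $\cR_{1}\pi_{1}=\cR_{2}\pi_{2}$, and it leads to case (C). We can thus apply Lemma~\ref{lem:local}, whose proof does not use regularity beyond (C) or (N).

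\emph{Step 1: Conditioning on the tails.} Let $M_{i}$ be the image of $\pi_{i}\otimes\Leb|_{(0,1)}$ under $(x,\sigma)\mapsto(x,T_{i}(\sigma)x)$. The two measures have the same $\sigma$-finite second marginal $m$, and $m(Z)<\infty$. Let $\mu_{i,z}$ be the conditional law of $x$ given $z$. For $m$-almost all $z$ it is concentrated on the bounded \emph{fibre} of those $x\in\supp\pi_{i}$ for which $T_{i}(\sigma)x=z$ for some $\sigma\in(0,1)$, and
\begin{align}\label{eq:mixtures}
\int\cN\big(\rho_{1}(x),\xi(x,z)\big)\mu_{1,z}(\D x)=\int\cN\big(\rho_{2}(x),\xi(x,z)\big)\mu_{2,z}(\D x).
\end{align}
We consider only such $z$. Let $\mu_{i,z}^{j}$ be the law of $(v_{j}\tp\rho_{i}(x),s_{j}(x,z))$ under $\mu_{i,z}$, and put
\begin{align*}
I_{j}(z)&\df\big\{t<s_{0}\colon\mu_{1,z}^{j}=\mu_{2,z}^{j}\text{ on }\R\times(-\infty,t]\big\},\\
\Gamma&\df\big\{(x,z)\colon z\in Z\text{ and }s_{j}(x,z)\in I_{j}(z)\text{ for all }j\big\}.
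\end{align*}
The set $\Gamma$ is measurable, since $|\mu_{1,z}^{j}-\mu_{2,z}^{j}|(\R\times(-\infty,t])$ is measurable in $(t,z)$.

\emph{Step 2: $M_{1}=M_{2}$ on $\Gamma$.} Let $z\in Z$ and $t_{j}\in I_{j}(z)$. Consider the part of the fibre on which $s_{j}<s_{0}$ for at least one $j$. By Lemma~\ref{lem:local} iii), all the functions $s_{j}(\cdot,z)$ induce the same total order on it. Within the fibre the sets $\{s_{j}\leq t_{j}\}$ are initial segments of this order, so they are nested. Therefore
\begin{align*}
\mu_{i,z}(s_{1}\leq t_{1},\ldots,s_{J}\leq t_{J})=\min_{j}\mu_{i,z}(s_{j}\leq t_{j}),
\end{align*}
and the right-hand side does not depend on $i$. The $s_{j}(\cdot,z)$ are affine coordinates on $\Sd$ and each $I_{j}(z)$ is a lower half-line. Hence $\mu_{1,z}=\mu_{2,z}$ on the section of $\Gamma$ at $z$.

\emph{Step 3: $\Gamma$ has positive measure, and $\rho_{1}(x)=\rho_{2}(x)$ almost everywhere on it.} By Lemma~\ref{lem:local} i) there are an $i$ and a compact set $B$ with $\pi_{i}(B)>0$ and $T_{i}(0)B\subset Z$. Since $s_{j}(x,T_{i}(\sigma)x)=\int_{0}^{\sigma}(h_{i}(t)x)[v_{j}]\D t$, we get for small $t>0$
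\begin{align}\label{eq:lower}
M_{i}\big(z\in Z,\ s_{j}\leq t\text{ for all }j\big)\geq ct.
\end{align}

In case (N), the projection of~\eqref{eq:mixtures} on $v_{j}$ is a mixture of centered normal laws. It determines the law of $\xi(x,z)[v_{j}]$, which differs from $s_{j}(x,z)$ by a function of $z$. So $I_{j}(z)=(-\infty,s_{0})$, and both assertions follow.

In case (C) we have $z^{-}=0$ and $\xi(x,z)[v_{j}]=s_{j}(x,z)$. For $z\in Z$ this number is positive on the fibre, by Lemma~\ref{lem:basic} i) and $e(z)[v_{j}]>0$. By Lemma~\ref{lem:local} iii), on the part of the fibre where $s_{j}<s_{0}$ we can write $v_{j}\tp\rho_{i}(x)=\phi_{i}(s_{j}(x,z))$. The function $\phi_{i}$ depends on $j$ and $z$, but it is Lipschitz with a constant that does not, and we extend it to $[0,s_{0}]$ with the same constant. Lemma~\ref{lem:curves}, applied to the projection of~\eqref{eq:mixtures} on $v_{j}$, gives
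\begin{align*}
\mu_{i,z}\big(s_{j}\leq t,\ s_{j}\notin I_{j}(z)\big)\leq Ct^{2},
\end{align*}
uniformly in $z\in Z$. Thus the part of the event in~\eqref{eq:lower} outside $\Gamma$ has measure at most $CJm(Z)t^{2}$, and $M_{i}(\Gamma)>0$. Furthermore, the common restriction of $\mu_{1,z}^{j}$ and $\mu_{2,z}^{j}$ to $\R\times I_{j}(z)$ is carried by both graphs. Together with Step 2 this gives
\begin{align*}
v_{j}\tp\rho_{1}(x)=\phi_{1}(s_{j}(x,z))=\phi_{2}(s_{j}(x,z))=v_{j}\tp\rho_{2}(x)
\end{align*}
almost everywhere on $\Gamma$. As the $v_{j}$ span $\R^{d}$, the second assertion follows.

\emph{Step 4: Conditioning on the jump.} Let $f_{i}$ be the density of $\pi_{i}$ with respect to $\pi_{1}+\pi_{2}$. Let $m_{i,x}$ be the image of Lebesgue measure on
\begin{align*}
S_{i}(x)\df\{\sigma\in(0,1)\colon(x,T_{i}(\sigma)x)\in\Gamma\}
\end{align*}
under $\sigma\mapsto T_{i}(\sigma)x$. By Steps 2 and 3 there is a set of positive $(\pi_{1}+\pi_{2})$-measure on which
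\begin{align}\label{eq:arcs}
f_{1}(x)m_{1,x}=f_{2}(x)m_{2,x}\neq0\quad\text{and}\quad\rho_{1}(x)=\rho_{2}(x).
\end{align}
On this set $f_{1}f_{2}>0$. So almost all of its points lie in both supports and, by mutual singularity, outside $U$. We fix such an $x$.

Put $\vartheta(z)\df\tr(z_{-1}^{-}-z_{0}^{+})$ and $\vartheta_{i}(\sigma)\df\vartheta(T_{i}(\sigma)x)$. By Lemma~\ref{lem:basic}, the analytic function $\vartheta_{i}$ is strictly increasing on $[0,1]$. Hence $\varphi\df\vartheta_{2}^{-1}\circ\vartheta_{1}$ is analytic on its interval of definition, except at finitely many points. By~\eqref{eq:arcs}, for almost all $\sigma\in S_{1}(x)$ we have
\begin{align*}
\varphi(\sigma)\in S_{2}(x),\qquad T_{1}(\sigma)x=T_{2}(\varphi(\sigma))x,\qquad\varphi'(\sigma)=\kappa\df f_{1}(x)/f_{2}(x).
\end{align*}
Some interval of analyticity meets $S_{1}(x)$ in a set of positive measure, and on it $\varphi(\sigma)=a+\kappa\sigma$ for some $a\in\R$. By the identity theorem,
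\begin{align}\label{eq:shift}
T_{1}(\sigma)x=T_{2}(a+\kappa\sigma)x\quad\text{for all }\sigma\in\R.
\end{align}
In both models, adding one to the argument of the tail map shifts the sequences by one index. Hence $T_{2}(a+\kappa\sigma+\kappa)x=T_{2}(a+\kappa\sigma+1)x$ for all $\sigma$. If $\kappa\neq1$, the functions $G_{2,\pm}(\cdot)x$ are periodic and tend to zero at $\pm\infty$, which contradicts $F_{2}(0)x=x\neq0$. So $\kappa=1$.

By Lemma~\ref{lem:local} ii), $S_{1}(x)$ and $S_{2}(x)$ lie in $(0,\delta)$, so $|a|<\delta$. Applying $e$ to~\eqref{eq:shift} at $\sigma=0$ gives $x=F_{2}(a)x$, and the same lemma yields $a=0$. Now~\eqref{eq:shift} says that $G_{1,\pm}(\cdot)x=G_{2,\pm}(\cdot)x$. Together with~\eqref{eq:arcs} this gives $x\in U$, a contradiction.
\end{proof}

We can now prove our main result. Recall that $b_{i}=\alpha_{i}+\gamma_{i}\beta_{i}+\rho_{i}(\gamma_{i})$, and that normalization is no restriction by Remark~\ref{rem:normalization}.

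\begin{theorem}\label{thm:main}
Let $\Delta>0$ and consider two normalized regular models on $\R^{d}$, of possibly different orders. Then the following are equivalent:
\begin{enumerate}
\item The return sequences $(Y_{n}^{\Delta})_{n\in\N}$ of the two models have the same law.
\item We have $\gamma_{1}=\gamma_{2}$, $\nu_{1}=\nu_{2}$ and $b_{1}=b_{2}$, and for every $x\in\supp\nu_{1}$,
\begin{align*}
g_{1}(\cdot)x=g_{2}(\cdot)x,\qquad x\beta_{1}=x\beta_{2},\qquad\rho_{1}(x)=\rho_{2}(x).
\end{align*}
\item The processes $(Y_{t},X_{t})_{t\geq0}$ of the two models have the same finite-dimensional distributions.
\end{enumerate}
If these hold and $\supp\nu_{1}$ spans $\Sd$, then $H_{1}=H_{2}$, $\alpha_{1}=\alpha_{2}$, $\beta_{1}=\beta_{2}$ and $\rho_{1}=\rho_{2}$.
\end{theorem}
\begin{proof}
Assume i). By Propositions~\ref{prop:reduction} and~\ref{prop:injective}, the measures in~\eqref{eq:tilt} are equal and concentrated on $U$. The two densities in~\eqref{eq:tilt} agree on $U$, so $\nu_{1}=\nu_{2}$ and $\supp\nu_{1}\subset U$. The statements on $\gamma$ and $\beta$ are part of Proposition~\ref{prop:reduction}, and $b_{1}=b_{2}$ now follows from~\eqref{eq:LK}.

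Assume ii). For $x\in\supp\nu_{1}$ the matrices $g_{1}(t)x$ are positive semi-definite and integrate to $x$, so they annihilate $\beta_{1}-\beta_{2}$. Driven by the same $L$ and $W$, the two models therefore give the same process, and iii) follows. Clearly iii) implies i). The last statement follows from ii) by linearity.
\end{proof}

\begin{corollary}\label{cor:causal}
Consider a regular model with $g_{-}(\cdot)x\not\equiv0$ for some $x\in\supp\nu$. For no $\Delta>0$ does its return sequence have the same law as that of a regular causal model.
\end{corollary}

The corollary applies to the well-balanced OU models of~\cite{BK23} whenever $\nu\neq0$. There $g(t)=\E^{-|t|\op{A}}$, $\op{P}(\lambda)=\op{I}\lambda^{2}-\op{A}^{2}$ and $\op{Q}=-2\op{A}$. For instance, the kernels $\frac12\E^{-|t|}\op{I}$ and $t\E^{-t}1_{\{t\geq0\}}\op{I}$ give the same mean and auto-covariance of $X$ for every square-integrable $L$. As soon as $L$ has jumps, their returns differ in law at every frequency.

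\subsection{Limits of identification}\label{sec:examples}
In the following examples $\Delta=1$ and $\alpha$, $\beta$, $\rho$, $\gamma$ vanish. The first shows that exact observations of the spot covariance can be aliased when the returns are not.

\begin{example}\label{ex:spot}
Let $d=2$ and let $O_{\theta}$ be the rotation by the angle $\theta$. Let $L$ be a compound Poisson process with jumps $uu\tp$, where $u$ is uniform on the unit circle. The causal OU kernels
\begin{align*}
g_{1}(t)x=\E^{-t}x,\qquad g_{2}(t)x=\E^{-t}O_{2\pi t}\,x\,O_{2\pi t}\tp,\qquad t\geq0,
\end{align*}
define regular models. For $n\in\Z$ we have $O_{2\pi(n-s)}=O_{-2\pi s}$, and rotating the jump at time $s$ by $O_{-2\pi s}$ does not change the law of $L$. So $(X_{n})_{n\in\Z}$ has the same law in both models. The laws of $(X_{t})_{t\geq0}$ differ, since between jumps the eigenvectors rotate only in the second model. By Theorem~\ref{thm:main} the returns distinguish the two.
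\end{example}

The second example shows that the rank one obstruction is real, so that the persistence of MCARMA kernels matters.

\begin{example}\label{ex:memory}
Let $d\geq2$ and let $f\neq0$ be smooth with compact support in the interior of $\Sp$. Let $\mathcal{D}$ be the constant coefficient differential operator on $\Sd$ which multiplies Laplace transforms by $\det\lambda$. The positive and negative parts of $\mathcal{D}f$ are the densities of two different finite L\'evy measures, whose Laplace transforms agree at every singular $\lambda$. Take a kernel $g=\psi\op{I}$ with $\psi\geq0$. Then~\eqref{eq:LK} involves the Laplace transform of $\nu$ only at the matrices
\begin{align*}
\frac12\sum_{n}u_{n}u_{n}\tp\int_{n-1}^{n}\psi(t-s)\D t,\quad s\in\R.
\end{align*}
So any $d-1$ returns have the same joint law for the two L\'evy measures, also when $g$ is an MCARMA kernel. If $\psi=1_{[0,1)}$ and $d\geq3$, these matrices are always singular. The whole return sequences then have the same law, although the laws of $X_{t}=L_{t}-L_{t-1}$ differ.
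\end{example}

The third example shows that the invertibility of $\op{C}_{0}$ cannot be dropped, even for only one of the two models.

\begin{example}\label{ex:singular}
Let $d=2$, $a=1/10$ and $c(\theta)\df1+a\cos\theta$. For $t\geq0$ put
\begin{align*}
G_{+}(t)x\df\E^{-t}\big(\tr x+a(x_{11}-x_{22})\cos2\pi t-2ax_{12}\sin2\pi t\big)\mathbb{I}_{2}.
\end{align*}
Then $g=-G_{+}'$ is a causal MCARMA kernel. It preserves $\mathbb{S}_{2}^{+}$ because $a\sqrt{1+4\pi^{2}}<1$, and $H(0)$ has rank one. The function $\chi(\theta)\df\theta/(2\pi)-\log c(\theta)$ is increasing with $\chi(\theta+2\pi)=\chi(\theta)+1$. Let $L$ jump at rate one by $x=uu\tp/c(\theta)$, where $u=(\cos\frac{\theta}{2},\sin\frac{\theta}{2})\tp$ and $\theta$ has density $\chi'$ on $[0,2\pi)$. For these jumps $G_{+}(0)x=\mathbb{I}_{2}$ and
\begin{align*}
G_{+}(\sigma+n)x=\E^{-n-\sigma'}\mathbb{I}_{2},\qquad\sigma'\df\chi(\theta+2\pi\sigma)-\chi(\theta).
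\end{align*}
Let $\sigma$ be uniform on $(0,1)$ and independent of $\theta$. Then $\theta+2\pi\sigma$ modulo $2\pi$ is independent of $\theta$, and $\chi(\theta)$ is uniform modulo one. Hence $\sigma'$ is uniform on $(0,1)$. By~\eqref{eq:LK} the returns have the same law as in the regular OU model with kernel $\E^{-t}\op{I}$ and jumps $\mathbb{I}_{2}$ at rate one. But $X$ jumps by $\mathbb{I}_{2}$ in the OU model, and by the random matrix $2\pi\chi'(\theta)\mathbb{I}_{2}$ here.
\end{example}

\begin{remark}
We do not know whether condition ii) of Definition~\ref{def:model} is necessary. Non-causal models with leverage or with singular $\op{C}_{q}$ are not covered by Theorem~\ref{thm:main}.
\end{remark}

\section{Consistent estimation}\label{sec:estimation}

In this section we combine Theorem~\ref{thm:main} with the minimum distance method of~\cite{Wol57}. The estimator uses only $d$, $\Delta$ and the observed returns. We make no claim about its rate of convergence.

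\begin{theorem}\label{thm:estimation}
There are estimators $\hat{\theta}_{n}$, based on $Y_{1}^{\Delta},\ldots,Y_{n}^{\Delta}$ and taking values in the normalized regular models, with the following property. If the true model is normalized and regular with $\EX[|L_{1}|]<\infty$, then almost surely:
\begin{enumerate}
\item The law of $L_{1}$ and all finite-dimensional distributions of $(Y,X)$ under $\hat{\theta}_{n}$ converge weakly to the true ones.
\item If $\supp\nu$ spans $\Sd$, then the estimated kernel converges to $g$ in $L^{1}(\R)$, and the estimates of $\alpha$, $\beta$ and $\rho$ converge to the true values.
\end{enumerate}
\end{theorem}
\begin{proof}
For $R\in\N$ let $\Theta_{R}$ be the set of normalized regular models with the following bounds. The order $p$, the number $\EX[\tr L_{1}]$, and the norms of $\alpha$, $\beta$, $\rho$ and of all coefficients of $\op{P}$ and $\op{Q}$ are at most $R$. The zeros of $\det\op{P}$ satisfy $|\Re\lambda|\geq1/R$. In the non-causal case $|\op{C}_{q}^{-1}|\leq R$. For each $(p,q)$ we use the topology of convergence of the parameters and weak convergence of the law of $L_{1}$.

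On $\Theta_{R}$ the kernel depends continuously on the model and satisfies $|g(t)|\leq C\E^{-c|t|}$. The laws of $L_{1}$ are tight. Along a weakly convergent sequence, every point in the support of the limiting L\'evy measure is a limit of support points, by~\cite[Theorem 8.7]{Sat99}. So~\eqref{eq:positivity} passes to the limit, and $\Theta_{R}$ is compact and metrizable.

The characteristic exponents of $L_{1}$ converge locally uniformly along such a sequence, and their modulus at $\zeta$ is at most $R|\zeta|$. By dominated convergence, the finite-dimensional distributions of $(X_{t},\int_{0}^{t}X_{s}\D s,L_{t})$ are continuous on $\Theta_{R}$. By conditional normality the same holds for $(Y,X)$.

Let $\varphi_{m}^{\theta}$ be the characteristic function of $m$ consecutive returns in the model $\theta$. For $m\leq n/2$ let $\hat{\varphi}_{m}$ be its empirical version over all blocks of length $m$ among the first $n$ returns, and put $\hat{\varphi}_{m}\df0$ otherwise. We use the distance
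\begin{align*}
\mathrm{dist}(\varphi,\varphi')^{2}\df\sum_{m\geq1}2^{-m}\int|\varphi_{m}-\varphi_{m}'|^{2}\D\cN(0,\mathbb{I}_{md}).
\end{align*}
The true model $\theta$ lies in some $\Theta_{R_{0}}$. Two blocks separated by a gap of length $r\geq1$ are independent given $L$. Their conditional characteristic functions at $u$ are Lipschitz in the integrated covariances, with constant $C(1+|u|^{2})$. Deleting the jumps at distance more than $r/2$ from a block changes each of its integrated covariances by at most $C\E^{-cr}$ in mean, and it makes the two conditional characteristic functions independent. The corresponding terms of $\hat{\varphi}_{m}(u)$ therefore have covariance at most $Cm(1+|u|^{2})\E^{-cr}$ in modulus. Summing gives $\EX[\mathrm{dist}(\hat{\varphi},\varphi^{\theta})^{2}]\leq C/n$. By the Borel--Cantelli lemma, almost surely $\mathrm{dist}(\hat{\varphi},\varphi^{\theta})<n^{-1/4}$ for all large powers of two $n$.

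Fix a dense sequence in each $\Theta_{R}$. If $n$ is a power of two, take the smallest $R$ whose sequence contains a model $\theta'$ with $\mathrm{dist}(\hat{\varphi},\varphi^{\theta'})<n^{-1/4}$, and let $\hat{\theta}_{n}$ be the first such model. If there is none, use a fixed default. Between powers of two keep the last estimate. Almost surely $\hat{\theta}_{n}\in\Theta_{R_{0}}$ for large $n$, and every limit point of $(\hat{\theta}_{n})$ has the same law of returns as $\theta$. Both assertions now follow from Theorem~\ref{thm:main}, compactness and continuity.
\end{proof}

\appendix

\section{Normal mixtures along two curves}\label{sec:appendix}

We write $(m,s)$ for the mean and the variance of a normal law on $\R$. In the following lemma the mixing measures are not required to lie on curves for $s\geq s_{0}$.

\begin{lemma}\label{lem:curves}
Let $\mu_{1},\mu_{2}$ be probability measures concentrated on a bounded subset of $\R\times(0,\infty)$ such that
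\begin{align}\label{eq:same-mixture}
\int\E^{\I um-u^{2}s/2}\mu_{1}(\D m,\D s)=\int\E^{\I um-u^{2}s/2}\mu_{2}(\D m,\D s),\quad u\in\R.
\end{align}
Assume that on $\{s<s_{0}\}$ the measure $\mu_{i}$ is concentrated on the graph $m=\phi_{i}(s)$ of a $K$-Lipschitz function $\phi_{i}\colon[0,s_{0}]\to\R$. Let $I$ be the set of all $t<s_{0}$ such that $\mu_{1}=\mu_{2}$ on $\{s\leq t\}$. Then
\begin{align*}
(\mu_{1}+\mu_{2})(s\leq t,\ s\notin I)\leq Ct^{2},\quad t>0,
\end{align*}
where $C$ depends only on $K$ and $s_{0}$.
\end{lemma}
\begin{proof}
We may assume $K\geq1$, and it suffices to prove the bound for $t$ below a threshold depending on $K$ and $s_{0}$. Put $\mu\df\mu_{1}-\mu_{2}$, $\phi_{-}\df\phi_{1}\wedge\phi_{2}$, $\phi_{+}\df\phi_{1}\vee\phi_{2}$ and $\ell\df\phi_{+}-\phi_{-}$. Let $p_{r}$ be the density of $\cN(0,r)$ and define
\begin{align*}
w(t,m)\df\int_{s>t}p_{s-t}(m-m')\mu(\D m',\D s),\qquad V(t)\df\int_{\R}|w(t,m)|\D m\leq2.
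\end{align*}
The map $t\mapsto w(t,\cdot)\in L^{1}(\R)$ is right-continuous on $[0,\infty)$, and $V(0)=0$.

\emph{Step 1: $w$ vanishes outside the region between the graphs.} Identity~\eqref{eq:same-mixture} extends to complex $u$, and so
\begin{align}\label{eq:fourier}
\int\E^{\I um}w(t,m)\D m=\int_{s>t}\E^{\I um-u^{2}(s-t)/2}\D\mu=-\int_{s\leq t}\E^{\I um-u^{2}(s-t)/2}\D\mu.
\end{align}
Let $B$ bound $|m|$ on the supports. We use the middle expression if $\Re(u^{2})\geq0$ and the last one otherwise, and find that this entire function is bounded by $2\E^{B|\Im u|}$. By the Paley--Wiener--Schwartz theorem, $w(t,\cdot)$ vanishes outside $[-B,B]$. For $0<t<s_{0}$ and off the graphs, $w$ is a smooth solution of $(\partial_{t}+\frac12\partial_{m}^{2})w=0$, and hence analytic in $m$. Therefore $w(t,m)=0$ whenever $0<t<s_{0}$ and $m\notin[\phi_{-}(t),\phi_{+}(t)]$.

\emph{Step 2: Decay of $V$.} We show that
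\begin{align}\label{eq:sub}
(\partial_{t}+\tfrac12\partial_{m}^{2})|w|\geq0\quad\text{in the sense of distributions on }(0,s_{0})\times\R.
\end{align}
Strictly between the graphs this is Kato's inequality, obtained by approximating $|w|$ by $\sqrt{w^{2}+\varepsilon^{2}}$. To pass across the graphs, put
\begin{align*}
\Omega(a)\df\int_{0}^{s_{0}}\big(|w(t,\phi_{-}(t)+a)|+|w(t,\phi_{+}(t)-a)|\big)\D t,\quad a>0.
\end{align*}
By Step 1 we may subtract $w(t,\phi_{-}(t)-a)=0$ inside the first modulus and $w(t,\phi_{+}(t)+a)=0$ inside the second. The density $p_{s-t}$ is continuous and bounded by $(s-t)^{-1/2}$, which is integrable on $\{s>t\}$ with respect to $\D t\otimes|\mu|$. Dominated convergence gives $\Omega(a)\to0$ as $a\downarrow0$.

For $a,b>0$ consider the Lipschitz cut-off
\begin{align*}
\kappa(t,m)\df1\wedge b^{-1}\big(\min\{m-\phi_{-}(t),\phi_{+}(t)-m\}-a\big)^{+}.
\end{align*}
Its first derivatives are bounded by $K/b$. For fixed $t$, the measure $\partial_{m}^{2}\kappa$ is at most $b^{-1}(\delta_{\phi_{-}(t)+a}+\delta_{\phi_{+}(t)-a})$. If $\psi\geq0$ is a test function, then $\kappa\psi$ has compact support strictly between the graphs. Testing Kato's inequality with $\kappa\psi$ gives
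\begin{align*}
0\leq\iint|w|\,\kappa\,(-\partial_{t}+\tfrac12\partial_{m}^{2})\psi\D m\D t+\frac{C_{\psi}}{b}\Big(\Omega(a)+\int_{a}^{a+b}\Omega(a')\D a'\Big).
\end{align*}
Letting first $a\downarrow0$ and then $b\downarrow0$ proves~\eqref{eq:sub}.

Let $f\geq0$ be bounded and continuous and let $0<t<s_{0}$. By~\eqref{eq:sub} and right-continuity, $t'\mapsto\int|w(t',\cdot)|\,(p_{t'-t}*f)\D m$ is non-decreasing on $[t,s_{0})$. Thus $|w(t,\cdot)|\leq p_{r}*|w(t+r,\cdot)|$ almost everywhere. Integrating over $[\phi_{-}(t),\phi_{+}(t)]$ we obtain
\begin{align}\label{eq:decay}
V(t)\leq\min\Big\{1,\frac{\ell(t)}{\sqrt{2\pi r}}\Big\}V(t+r),\quad0<t<t+r<s_{0}.
\end{align}
In particular, if $0<t<s_{0}$ and $\ell(t)=0$, then $V=0$ on $[0,t]$. By~\eqref{eq:fourier}, $\int_{s\leq t'}\E^{\I um-u^{2}s/2}\D\mu=0$ for all $u$ and all $t'\leq t$, which means that $t\in I$. It therefore remains to bound $(\mu_{1}+\mu_{2})(s\leq t,\ \ell(s)>0)$.

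\emph{Step 3: The case $\ell(0)\leq\sqrt{t}$.} Let $0<t'\leq t$ with $l\df\ell(t')>0$, and put $a\df l/(8K)$. Then $l\leq\sqrt{t}+2Kt$, so $l\leq1$ and $t'+13l<s_{0}$ for small $t$. On $[t',t'+13l]$ we have $\ell\leq27Kl$. Applying~\eqref{eq:decay} twelve times with $r=l$ gives $V(t'+a)\leq Cl^{6}$.

Choose a smooth $f$ with $|f|\leq1$ and $|f''|\leq Cl^{-2}$ which equals $1$ within distance $l/8$ of $\phi_{1}(t')$ and $-1$ within distance $l/8$ of $\phi_{2}(t')$. Put $t_{1}\df(t'-a)^{+}$ and $t_{2}\df t'+a$. From the definition of $w$,
\begin{align*}
(\mu_{1}+\mu_{2})(t_{1}<s\leq t_{2})&=\int_{t_{1}<s\leq t_{2}}f(m)\D\mu\\
&=\int f\,\big(w(t_{1},\cdot)-w(t_{2},\cdot)\big)\D m-\frac12\int_{t_{1}}^{t_{2}}\!\!\int f''\,w(r,\cdot)\D m\D r.
\end{align*}
As $V$ is non-decreasing, this is at most $(2+Cal^{-2})V(t_{2})\leq Cl^{5}\leq Ct^{2}a$. Every compact subset of $\{s\in(0,t]\colon\ell(s)>0\}$ is covered by finitely many intervals $(t'-a,t'+a)$ in such a way that no point lies in more than two of them. Their total length is bounded by a constant, and the estimate $Ct^{2}$ follows.

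\emph{Step 4: The case $\ell(0)>\sqrt{t}$.} Choose $u\in[t^{-1/2},(1+2\pi)t^{-1/2}]$ such that $u\ell(0)$ is an odd multiple of $\pi$. Multiplying~\eqref{eq:same-mixture} by $\E^{-\I u\phi_{1}(0)}$ and taking real parts gives
\begin{align*}
\sum_{i=1}^{2}\int\cos\big(u(m-\phi_{i}(0))\big)\E^{-u^{2}s/2}\mu_{i}(\D m,\D s)=0.
\end{align*}
For small $t$ we have $t\leq1/(Ku)<s_{0}$. On $\{s\leq1/(Ku)\}$ the $i$-th cosine exceeds $1/2$ almost surely with respect to $\mu_{i}$. Hence
\begin{align*}
\tfrac12\E^{-u^{2}t/2}(\mu_{1}+\mu_{2})(s\leq t)\leq2\E^{-u/(2K)}.
\end{align*}
Since $u^{2}t\leq(1+2\pi)^{2}$ and $u\geq t^{-1/2}$, we conclude that $(\mu_{1}+\mu_{2})(s\leq t)\leq Ct^{2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BNS01} O.~E. Barndorff-Nielsen and N.~Shephard. Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. Ser. B}, 63:167--241, 2001.

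\bibitem{BNS07} O.~E. Barndorff-Nielsen and R.~Stelzer. Positive-definite matrix processes of finite variation. \emph{Probab. Math. Statist.}, 27:3--43, 2007.

\bibitem{PS09} C.~Pigorsch and R.~Stelzer. A multivariate Ornstein-Uhlenbeck type stochastic volatility model. Working paper, 2009.

\bibitem{MKPS12} J.~Muhle-Karbe, O.~Pfaffel, and R.~Stelzer. Option pricing in multivariate stochastic volatility models of OU type. \emph{SIAM J. Financial Math.}, 3:66--94, 2012.

\bibitem{BK23} F.~E. Benth and S.~Karbach. Multivariate continuous-time autoregressive moving-average processes on cones. arXiv:2206.08782, 2022.

\bibitem{BL13} P.~J. Brockwell and A.~Lindner. Integration of CARMA processes and spot volatility modelling. \emph{J. Time Series Anal.}, 34:156--167, 2013.

\bibitem{Phi73} P.~C.~B. Phillips. The problem of identification in finite parameter continuous time models. \emph{J. Econometrics}, 1:351--362, 1973.

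\bibitem{HS83} L.~P. Hansen and T.~J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica}, 51:377--387, 1983.

\bibitem{SS12} E.~Schlemm and R.~Stelzer. Quasi maximum likelihood estimation for strongly mixing state space models and multivariate L\'evy-driven CARMA processes. \emph{Electron. J. Stat.}, 6:2185--2234, 2012.

\bibitem{BFS26} F.~Bosserhoff, G.~Francisci, and R.~Stelzer. Estimation of L\'evy-driven CARMA models under renewal sampling. arXiv:2603.06062, 2026.

\bibitem{LR82} K.~S. Lii and M.~Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. \emph{Ann. Statist.}, 10:1195--1208, 1982.

\bibitem{BPW19} D.~Belomestny, V.~Panov, and J.~H.~C. Woerner. Low-frequency estimation of continuous-time moving average L\'evy processes. \emph{Bernoulli}, 25:902--931, 2019.

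\bibitem{Tei60} H.~Teicher. On the mixture of distributions. \emph{Ann. Math. Statist.}, 31:55--73, 1960.

\bibitem{Ros18} J.~Rosi\'nski. Representations and isomorphism identities for infinitely divisible processes. \emph{Ann. Probab.}, 46:3229--3274, 2018.

\bibitem{Fre51} M.~Fr\'echet. Sur les tableaux de corr\'elation dont les marges sont donn\'ees. \emph{Ann. Univ. Lyon Sect. A}, 14:53--77, 1951.

\bibitem{BrK85} C.~Bruni and G.~Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. \emph{Ann. Probab.}, 13:1341--1357, 1985.

\bibitem{MS07} T.~Marquardt and R.~Stelzer. Multivariate CARMA processes. \emph{Stochastic Process. Appl.}, 117:96--120, 2007.

\bibitem{Sat99} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Wol57} J.~Wolfowitz. The minimum distance method. \emph{Ann. Math. Statist.}, 28:75--88, 1957.

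\end{thebibliography}

\end{document}
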